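# SHARP RESIDUAL BOUNDS FOR A VISCOSITY ITERATION WITH NONEXPANSIVE AND COCOERCIVE OPERATORS THAT NEED NOT HAVE A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity iteration of Li and Yang for a nonexpansive operator and a cocoercive variational inequality in a Hilbert space is studied when each problem is solvable but a common solution need not exist. The step size and the relaxation parameter are constant, the viscosity parameters $\alpha_n$ are nonincreasing with limit zero, and there is no error term. The residuals are shown to be $O(\log n)$. An example with $\sum\alpha_n=\infty$ attains this order along a subsequence, and the best constant is found in the unconstrained case. For positive $\alpha_n$, the residuals are bounded for all data if and only if $1/\alpha_n\le K(1/\alpha_m+n-m)$ for some $K$ and all $n\ge m$. Otherwise they can be unbounded even when the two solution sets are at distance zero. The method also gives the optimal rate $n^{-1/4}$ of asymptotic regularity for compositions of averaged mappings each of which has a fixed point.

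**Keywords.** Variational inequalities; Fixed point; Viscosity iteration; Inconsistent problems; Asymptotic regularity.

## 1. Introduction-Preliminaries

Many recovery problems ask for a point that satisfies both a fixed point equation and a variational inequality. With inexact data, each requirement may be solvable although the two are incompatible. It is then important to know whether an iteration designed for the compatible case still produces approximate solutions.

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, with nearest point projection $P_C$. Let $T:C\to C$ be nonexpansive, and let $f:C\to C$ be Lipschitz with constant $\xi\in[0,1)$. Let $A:C\to H$ be $c$-cocoercive, that is,
$$\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2,\quad \forall x,y\in C.$$
Fix $r\in(0,2c)$ and put $U=P_C(Id-rA)$. The fixed point set of $U$ is
$$Sol(A,C)=\{q\in C:\langle Aq,x-q\rangle\ge0,\ \forall x\in C\}.$$

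Building on the methods of Halpern [9] and Moudafi [17], Li and Yang [15] considered the iteration
$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ x_{n+1}=\gamma x_n+(1-\gamma)TUw_n,\end{cases}\tag{1.1}$$
where $x_0\in C$ and $\gamma\in(0,1)$. They proved strong convergence to a point of $Fix(T)\cap Sol(A,C)$, provided that this set is nonempty and $\{\alpha_n\}\subset(0,1)$ satisfies
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.2}$$
Their theorem also allows varying $\gamma$ and $r$, and an error term with summable weights. In particular, the residual
$$R_n=\max\{\|x_n-Tx_n\|,\ \|x_n-Ux_n\|\}$$
tends to zero. Rates for the residuals of a related scheme are given in [14].

Less is known without a common solution. For alternating projections onto two sets, the distance between successive projections tends to the distance between the sets [4]. Bauschke [3] proved that every finite composition of projections is asymptotically regular, and the results of Bauschke and Moursi [6] extend this to averaged mappings with approximate fixed points. Kohlenbach [11] obtained a bound of order $\varepsilon^{-8}$ on the number of iterations in Bauschke's theorem, and Sipoş [18] obtained rates for averaged mappings. See also [12] for two mappings whose composition has a fixed point. Asymptotic regularity of a composition does not by itself bound the residuals of its factors.

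In this paper, a *problem* is a collection $(H,C,T,A,f,x_0)$ as above with $Fix(T)\neq\emptyset$ and $Sol(A,C)\ne\emptyset$. Its *gap* is
$$\delta=\inf\{\|p-q\|:p\in Fix(T),\ q\in Sol(A,C)\}.$$
We study (1.1) when $\{\alpha_n\}$ is nonincreasing with limit zero. Theorem 2.1 shows that $R_n=O(\log n)$. When $C=H$, it gives
$$\limsup_{n\to\infty}\frac{\|Ax_n\|}{\log n}\le\frac{\delta}{2\pi(2c-r)}.$$
By Theorem 2.2, equality can hold with $\delta=1$ and parameters satisfying (1.2). Thus the iterates can violate both requirements by arbitrarily large amounts. Theorem 2.3 shows that, for positive $\alpha_n$, this is excluded for all problems exactly when there is a constant $K$ with
$$\frac1{\alpha_n}\le K\Big(\frac1{\alpha_m}+n-m\Big),\quad\forall n\ge m\ge0.\tag{L}$$
In that case $\limsup R_n$ is at most a fixed multiple of $\delta$.

Condition (L) holds for $\alpha_n=a(n+1)^{-s}$ with $a\in(0,1)$ and $s\in(0,1]$. It is weaker than Lions' condition $(\alpha_n-\alpha_{n+1})/\alpha_{n+1}^2\to0$ from [16]. It fails if $\liminf n\alpha_n=0$ or $\sup\alpha_n/\alpha_{n+1}=\infty$.

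The logarithm has a classical source. In our examples the residuals are averages of Taylor partial sums of a bounded analytic function. Landau [13] showed that, for functions bounded by $1$ in the unit disc, the largest possible $n$th partial sum at $1$ is asymptotic to $(\log n)/\pi$. Theorem 2.3 is analogous to the results of Hille and Tamarkin [10] on Nörlund means of Fourier series. Our upper bounds, however, hold for nonlinear operators.

We now collect the tools. Put
$$\sigma=1-\gamma,\qquad\kappa=\sigma(1-\xi),\qquad\lambda=r/c.$$
The letter $M$ denotes positive constants that depend only on $\gamma$ and $\xi$ and may change from line to line. A mapping $V$ is *averaged with modulus* $\nu>0$ if
$$\|Vx-Vy\|^2\le\|x-y\|^2-\nu\|(x-Vx)-(y-Vy)\|^2\tag{1.3}$$
on its domain.

**Lemma 1.1.** [5, Chapter 4] *The mappings $P_C$ and $Id-rA$ have moduli $1$ and $2c/r-1$, respectively. A composition of mappings with moduli $\nu_1,\dots,\nu_s$ has modulus $(\sum_i1/\nu_i)^{-1}$.*

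Accordingly, we use the following modulus for $U$:
$$\nu=2c/r-1\ \text{ if }C=H,\qquad\nu=1-r/(2c)\ \text{ otherwise}.$$
If $V$ satisfies (1.3) and $Vq=q$, then expanding the squares gives, for every $p\in H$,
$$\|Vx-p\|^2+\nu\Big\|x-Vx-\frac{p-q}{\nu}\Big\|^2\le\|x-p\|^2+\frac{\|p-q\|^2}{\nu}.\tag{1.4}$$

The next lemma compares the orbit with its time shifts. The comparison of one step with $k$ steps, used in part (e), goes back to Baillon, Bruck, and Reich [2] and is also used in [11].

**Lemma 1.2.** *Let $\{\alpha_n\}\subset[0,1)$ be nonincreasing with limit $0$, and consider any problem. Fix $B>\delta\sqrt{\sigma/\nu}$. Choose $p\in Fix(T)$ and $q\in Sol(A,C)$ with $\sigma\|p-q\|^2<\nu B^2$, and put*
$$X_n=\|x_n-p\|,\qquad v_n=x_{n+1}-x_n,\qquad y_n=\sqrt{\sigma\nu}\Big(w_n-Uw_n-\frac{p-q}\nu\Big),$$
$$d_{n,k}=\|x_{n+k}-x_n\|,\qquad E_{n,k}=\Big(\sum_{j\ge n}\big(\|y_{j+k}-y_j\|^2+\gamma\|v_{j+k}-v_j\|^2\big)\Big)^{1/2}.$$
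*There are $n_0$ and $D$, which may depend on all these data, such that the following hold for all integers $n\ge m\ge n_0$ and $k,\ell\ge1$:*

(a) $X_n^2+\sum_{j=m}^{n-1}\|y_j\|^2\le X_m^2+B^2(n-m)$, $\ \alpha_mX_m^2\le MB^2$, *and* $d_{m,k}\le2X_m+B\sqrt k$;

(b) $d_{n,k}\le\exp\big(-\kappa\sum_{j=m}^{n-1}\alpha_{j+k}\big)d_{m,k}+MBk\sqrt{\alpha_m}$;

(c) $E_{m,k}\le d_{m,k}+MBk\sqrt{\alpha_m}$;

(d) $d_{m,k}\le MB\sqrt k$ *if $k\alpha_m\le1$*;

(e) $\|v_n\|\le D\ell^{-1/4}$ *if $\ell\alpha_m\le1$ and $n\ge m+\ell$.*

*Moreover, $v_n\to0$ and*
$$R_n=\|x_n-Ux_n\|+o(1)\le\frac{\|y_n\|+B}{\sqrt{\sigma\nu}}+o(1).\tag{1.5}$$
*If $T$ is an isometry, then also $R_n=\|x_n-Tx_n\|+o(1)$.*

*Proof.* We have $\|w_n-p\|\le(1-(1-\xi)\alpha_n)X_n+\alpha_n\|f(p)-p\|$. By convexity of the square and (1.4),
$$X_{n+1}^2+\|y_n\|^2\le(1-\kappa\alpha_n)X_n^2+\frac{\sigma\|p-q\|^2}\nu+\frac{\sigma\alpha_n\|f(p)-p\|^2}{1-\xi}.$$
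The last two terms add up to at most $B^2$ from some index $n_1$ on. Summation gives the first inequality in (a). The third follows from $d_{m,k}\le X_m+X_{m+k}$.

For $n_1\le j<m$ we have $X_{j+1}^2\le(1-\kappa\alpha_m)X_j^2+B^2$. Hence $\alpha_mX_m^2\le\alpha_mX_{n_1}^2+B^2/\kappa$, which completes (a) for large $n_0$. Since $\|x_n-f(x_n)\|\le2X_n+\|p-f(p)\|$, we may also assume that
$$\sqrt{\alpha_n}\,\|x_n-f(x_n)\|\le MB,\quad\forall n\ge n_0.\tag{1.6}$$

Next,
$$w_{n+k}-w_n=(1-\alpha_{n+k})(x_{n+k}-x_n)+\alpha_{n+k}(f(x_{n+k})-f(x_n))+(\alpha_n-\alpha_{n+k})(x_n-f(x_n)).$$
By (1.6), the last term has norm at most $\varepsilon_n=MB(\sqrt{\alpha_n}-\sqrt{\alpha_{n+k}})$. Thus
$$\|w_{n+k}-w_n\|\le(1-(1-\xi)\alpha_{n+k})d_{n,k}+\varepsilon_n,\qquad\sum_{n\ge m}\varepsilon_n\le MBk\sqrt{\alpha_m}.$$
It follows that $d_{n+1,k}\le(1-\kappa\alpha_{n+k})d_{n,k}+\varepsilon_n$, which gives (b).

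The identity $\|\gamma a+\sigma b\|^2=\gamma\|a\|^2+\sigma\|b\|^2-\gamma\sigma\|a-b\|^2$ and (1.3) give
$$d_{n+1,k}^2+\|y_{n+k}-y_n\|^2+\frac\gamma\sigma\|v_{n+k}-v_n\|^2\le\gamma d_{n,k}^2+\sigma\|w_{n+k}-w_n\|^2\le(d_{n,k}+\varepsilon_n)^2.$$
Therefore the quantity
$$\Big(d_{n,k}^2+\sum_{j=m}^{n-1}\big(\|y_{j+k}-y_j\|^2+\gamma\|v_{j+k}-v_j\|^2\big)\Big)^{1/2}$$
increases by at most $\varepsilon_n$ when $n$ is replaced by $n+1$. This proves (c).

Suppose that $k\alpha_m\le1$, and let $s$ be the first index in $[n_0,m]$ with $k\alpha_s\le1$. If $s>n_0$, then $\alpha_{s-1}>1/k$, so (a) gives $X_s^2\le X_{s-1}^2+B^2\le MB^2k$. Whether or not $s>n_0$, (a) and (b) yield
$$d_{m,k}\le d_{s,k}+MB\sqrt k\le2X_{n_0}+MB\sqrt k.\tag{1.7}$$

To prove (e), take $k=\lceil\sqrt\ell\rceil\le\ell$ and write
$$v_j=\frac{x_{j+k}-x_j}k-\frac1k\sum_{i=0}^{k-1}(v_{j+i}-v_j).\tag{1.8}$$
From (1.7) and (c),
$$\sum_{j=m}^{m+\ell-1}\|v_j\|^2=O(\ell/k+k)=O(\sqrt\ell),$$
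uniformly in $m$. So $\|v_j\|=O(\ell^{-1/4})$ for some $j$ in this range. Part (b) gives $\|v_n\|\le\|v_j\|+MB\ell^{-1/2}$, and (e) follows. Since $\alpha_m\to0$, we obtain $v_n\to0$.

Estimate (1.7) gives (d) for $k\ge X_{n_0}^2/B^2$. For each of the finitely many other $k$, we have $d_{m,k}\to0$ as $m\to\infty$. A last increase of $n_0$ therefore proves (d).

Finally, $x_n-w_n\to0$ by (1.6), and $x_n-TUw_n=-v_n/\sigma\to0$. Hence
$$\|x_n-Tx_n\|=\|TUx_n-Tx_n\|+o(1),\qquad\|x_n-Ux_n\|=\|w_n-Uw_n\|+o(1).$$
The remaining assertions follow. □

We also need a discrete logarithmic inequality of Brezis–Gallouët type [7], with a precise leading constant. For a finitely supported sequence $h:\mathbb Z\to H$, put $\|h\|^2=\sum_j\|h_j\|^2$ and $(\Delta_kh)_j=h_{j+k}-h_j$.

**Lemma 1.3.** *There is an absolute constant $M_0$ such that, for every such $h$ and every integer $\ell\ge2$,*
$$\|h_0\|^2\le\Big(\frac{\log\ell}{2\pi}+M_0\Big)\Big(\frac1\pi\sum_{\sqrt\ell<k\le\ell}\frac{\|\Delta_kh\|^2}{k^2}+M_0\sqrt\ell\,\|\Delta_1h\|^2+\frac{M_0}\ell\|h\|^2\Big).$$

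*Proof.* Let $\hat h(\theta)=\sum_jh_je^{ij\theta}$, with values in the complexification of $H$, and put
$$\omega(\theta)=\ell^{-1}+|1-e^{i\theta}|+\sqrt\ell\,|1-e^{i\theta}|^2.$$
By the Cauchy–Schwarz inequality,
$$\|h_0\|^2\le\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}\omega\Big)\Big(\frac1{2\pi}\int_{-\pi}^\pi\omega\|\hat h\|^2d\theta\Big).$$
Split the first integral at $|\theta|=\ell^{-1}$ and $|\theta|=\ell^{-1/2}$. On the three ranges, keep only the first, second, and third term of $\omega$, respectively. This bounds the first factor by $(\log\ell)/(2\pi)+O(1)$.

The Fourier series of $2|\sin(\theta/2)|$ can be written as
$$|1-e^{i\theta}|=\frac1\pi\sum_{k\ge1}\frac{|1-e^{ik\theta}|^2}{k^2-1/4}.$$
By Parseval's identity, the second factor therefore equals
$$\frac{\|h\|^2}\ell+\sqrt\ell\,\|\Delta_1h\|^2+\frac1\pi\sum_{k\ge1}\frac{\|\Delta_kh\|^2}{k^2-1/4}.$$
Use $(k^2-1/4)^{-1}\le k^{-2}+k^{-4}$. In the terms containing $k^{-4}$, and in those with $k\le\sqrt\ell$, use $\|\Delta_kh\|\le k\|\Delta_1h\|$. In the remaining terms with $k>\ell$, use $\|\Delta_kh\|\le2\|h\|$. □

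The other lemmas serve to construct examples. A *model problem* is one in which $C=H$, $T$ is a linear isometry, $f\equiv0$, $x_0=0$, and
$$Ax=c^{-1}(\langle x,e\rangle-1)e$$
for a unit vector $e$. This operator is $c$-cocoercive. Since $0\in Fix(T)$ and $e\in Sol(A,H)$, the gap is at most $1$. Here $\nu=(2-\lambda)/\lambda$, and we write $u_j=(TU)^j0$.

For a power series $\phi$, let $s_j(\phi)$ be the sum of its coefficients of degree at most $j$. The next proof uses the classical realization of a bounded analytic function as a transfer function; see [19] for the general theory.

**Lemma 1.4.** *Let $\phi$ be analytic in the unit disc, with real coefficients, $|\phi|\le1$, and $\phi(0)=\lambda-1$. There is a model problem such that*
$$\nu rAu_j=(s_j(\phi)-1)e,\quad\forall j\ge0.$$

*Proof.* Since $|1-\lambda|<1$, the Schwarz lemma shows that
$$zg(z)=\frac{\phi(z)+1-\lambda}{1+(1-\lambda)\phi(z)}$$
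defines an analytic function $g=\sum_ig_iz^i$ with real coefficients and $|g|\le1$.

For a finitely supported real sequence $h=(h_1,h_2,\dots)$, put $(Gh)_j=\sum_{i\ge0}g_ih_{j+i}$. The operator $G$ is the adjoint of multiplication by $g$ on the Hardy space. Hence $|h|^2=\|h\|_{\ell^2}^2-\|Gh\|_{\ell^2}^2$ is a nonnegative quadratic form. Factor out its null space and complete to obtain a Hilbert space $H_0$. Put $H=\mathbb R\oplus H_0$, $e=(1,0)$, and
$$T(t,h)=((Gh')_1,h'),\qquad h'=(t,h_1,h_2,\dots).$$
Since $(Gh')_{j+1}=(Gh)_j$, we have $(Gh')_1^2+|h'|^2=t^2+|h|^2$. Thus $T$ defines a linear isometry of $H$.

Let $t_j=\langle u_j,e\rangle$. As $U(t,h)=((1-\lambda)t+\lambda,h)$, we have $t_0=0$ and
$$t_{j+1}=\sum_{i=0}^jg_i\big((1-\lambda)t_{j-i}+\lambda\big).$$
Consequently,
$$\sum_jt_jz^j=\frac{\lambda zg(z)}{(1-z)(1-(1-\lambda)zg(z))}=\frac{\phi(z)+1-\lambda}{(2-\lambda)(1-z)}.$$
So $t_j-1=(s_j(\phi)-1)/(2-\lambda)$, which is the assertion. □

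The following construction adapts Fejér's polynomials from the theory of divergent Fourier series [20, Chapter VIII].

**Lemma 1.5.** *Let $N_i\ge W_i$ be positive integers with $W_i\to\infty$. After passing to a subsequence and renumbering, there is a model problem such that, for all $i\ge1$ and $j\ge0$,*
$$\nu r\langle Au_j,e\rangle\ge\frac{1-2^{-i}}\pi\Big(\log\frac{N_i}{W_i}\Big)\mathbf 1_{\{|j-N_i|<W_i\}}-3.$$

*Proof.* The functions $S_N(\theta)=\sum_{k=1}^{N-1}(1/k-1/N)\sin k\theta$ are the Fejér means of the function $(\pi-\theta)/2$ on $(0,2\pi)$. They satisfy $0\le S_N\le\pi/2$ on $[0,\pi]$, and they converge uniformly on $[\varepsilon,\pi]$ for every $\varepsilon>0$ [20, Chapters II and III]. For $N\ge W$, put
$$\Psi_{N,W}(z)=\frac1\pi\sum_{k=1}^{N-1}\mu_k(z^{N-k}-z^{N+k}),\qquad\mu_k=\frac1{\max\{k,W\}}-\frac1N\ge0.$$
This polynomial vanishes at $0$ and $1$, and
$$|\Psi_{N,W}(e^{i\theta})|=\frac2\pi|S_N(\theta)-S_W(\theta)|\le1.$$
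As $W\to\infty$, it tends to zero uniformly on the unit circle outside any arc around $1$, uniformly in $N\ge W$.

Each $\pi s_j(\Psi_{N,W})$ is a tail of the sum $\sum_k\mu_k$. If $|j-N|<W$, this tail contains all the terms with $k\ge W$. Hence
$$s_j(\Psi_{N,W})\ge0\ \text{ for all }j,\qquad s_j(\Psi_{N,W})\ge\frac1\pi\Big(\log\frac NW-1\Big)\ \text{ if }|j-N|<W.\tag{1.9}$$

Let $\rho=|\lambda-1|$ and $\phi_0(z)=(\lambda-1)(1-z)/(1-\rho z)$. Then
$$\phi_0(0)=\lambda-1,\quad\phi_0(1)=0,\quad\|\phi_0\|_\infty=\frac{2\rho}{1+\rho}<1,\quad s_j(\phi_0)=(\lambda-1)\rho^j\ge-1.$$
We select the subsequence inductively so that
$$\phi_i=\phi_{i-1}+(1-2^{-i})\Psi_{N_i,W_i}$$
satisfies $\|\phi_i\|_\infty<1$. Since $\phi_{i-1}(1)=0$, there is an arc around $1$ on which $|\phi_{i-1}|\le2^{-i-1}$. It suffices to take $W_i$ so large that $|\Psi_{N_i,W_i}|\le(1-\|\phi_{i-1}\|_\infty)/2$ on the rest of the circle.

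For each $j$, the numbers $s_j(\phi_i)$ are nondecreasing in $i$ and at most $j+1$. Hence the coefficients of $\phi_i$ converge. The functions are uniformly bounded, so they converge locally uniformly to a function $\phi$ to which Lemma 1.4 applies. Moreover,
$$s_j(\phi)\ge-1+(1-2^{-i})s_j(\Psi_{N_i,W_i}).$$
Lemma 1.4 and (1.9) finish the proof. □

Finally, we represent the iterates by a random walk, in the spirit of [1, 8]. Let $J_0=0$. At step $n$, independently of the past, set $J_{n+1}=J_n$, $J_n+1$, or $1$, with probabilities $\gamma$, $\sigma(1-\alpha_n)$, and $\sigma\alpha_n$, respectively.

**Lemma 1.6.** *In every model problem, $x_n=\mathbb E\,u_{J_n}$. If $m<n$, $N=\lceil\sigma(n-m)\rceil$, and $W>0$, then*
$$\mathbb P(|J_n-N|<W)\ge1-\sum_{j=m}^{n-1}\alpha_j-\frac{\mathbb EJ_m+2\sqrt{n-m}}W.\tag{1.10}$$

*Proof.* Since $TU$ is affine,
$$x_{n+1}=\gamma x_n+\sigma(1-\alpha_n)TUx_n+\sigma\alpha_nu_1.$$
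The representation follows by induction. Let $Z$ count the moves of the second or third kind at steps $m,\dots,n-1$. It is binomial with parameters $n-m$ and $\sigma$, so $\mathbb E|Z-N|\le2\sqrt{n-m}$. Unless a move of the third kind occurs, $J_n=J_m+Z$. A union bound and Markov's inequality give (1.10). □

In the model problem of Lemma 1.5, we therefore have, for all $i$ and $n$,
$$\nu r\|Ax_n\|\ge\frac{1-2^{-i}}\pi\,\mathbb P(|J_n-N_i|<W_i)\log\frac{N_i}{W_i}-3.\tag{1.11}$$

## 2. Main Results

**Theorem 2.1.** *Let $\gamma\in(0,1)$ and $r\in(0,2c)$, and let $\{\alpha_n\}\subset[0,1)$ be nonincreasing with limit $0$. Assume that $Fix(T)$ and $Sol(A,C)$ are nonempty and have gap $\delta$. Then the sequence generated by (1.1) satisfies*
$$\limsup_{n\to\infty}\frac{\|x_n\|}{\sqrt n}\le\delta\sqrt{\frac{1-\gamma}\nu},\qquad\limsup_{n\to\infty}\frac{R_n}{\log n}\le\frac\delta{2\pi\nu}.$$
*Moreover, $\|x_{n+1}-x_n\|\to0$. If $\alpha_n=O(1/n)$, then $\|x_{n+1}-x_n\|=O(n^{-1/4})$.*

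*Proof.* We use the notation and parts (a)–(e) of Lemma 1.2. The first estimate follows from (a) on letting $B\downarrow\delta\sqrt{\sigma/\nu}$. We already know that $v_n\to0$. If $\alpha_n=O(1/n)$, apply (e) with $m=\lfloor n/2\rfloor$ and $\ell=\lfloor\varepsilon n\rfloor$ for a small fixed $\varepsilon>0$.

It remains to estimate $R_n$. In the rest of the proof, the constants implied by $O(\cdot)$ are independent of $n$ and $k$.

For large $n$, let $\ell$ be the largest integer with
$$2\ell\le n-n_0,\qquad\ell\alpha_{n-2\ell}\le1,$$
and put $m=n-\ell$. Then $\ell\to\infty$ as $n\to\infty$, and $\ell\alpha_m\le1$. By maximality, either $n-n_0<2\ell+2$, or $n-2\ell-2\ge n_0$ and $\alpha_{n-2\ell-2}>1/(\ell+1)$. In both cases (a) gives $X_m^2=O(\ell)$. Using (a) again, and (e) started at $n-2\ell$, we get
$$\sum_{j=m}^{n+2\ell}\|y_j\|^2=O(\ell),\qquad d_{m,1}=O(\ell^{-1/4}).\tag{2.1}$$

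Put $\chi_j=\max\{0,1-|j|/\ell\}$ and $h_j=\chi_jy_{n+j}$, where $y_i=0$ for $i<0$. Then
$$(\Delta_kh)_j=\chi_j(y_{n+j+k}-y_{n+j})+(\chi_{j+k}-\chi_j)y_{n+j+k}.$$
For $1\le k\le\ell$, the second term vanishes unless $-\ell<j+k<2\ell$, and $|\chi_{j+k}-\chi_j|\le k/\ell$. So (c) and (2.1) give
$$\|\Delta_kh\|\le d_{m,k}+O(k/\sqrt\ell),\qquad\sqrt\ell\,\|\Delta_1h\|^2+\frac{\|h\|^2}\ell=O(1).\tag{2.2}$$

To obtain the stated constant, we must improve (d). Fix $\eta\in(0,1)$. We claim that there are numbers $\rho_k\ge0$ with
$$d_{m,k}\le(1+2\sqrt\eta)B\sqrt k+\rho_k\quad(1\le k\le\ell),\qquad\sum_{k=1}^\ell\frac{\rho_k^2}{k^2}=O(1).\tag{2.3}$$
Choose $\Lambda\ge1$ with $Me^{-\kappa(\Lambda-1)}\le1$, where $M$ is the constant in (d). Let $s$ be the largest index in $[n_0,m]$ with $\sum_{j=s}^{m-1}\alpha_j\ge\Lambda$, and put $k_*=1/\alpha_s$. If there is no such index, put $s=n_0$ and $k_*=0$. In both cases, by the choice of $s$ and by (a),
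$$\sum_{j=s}^{m-1}\alpha_j\le\Lambda+1,\qquad\sum_{k>k_*}\frac{X_s^2}{k^2}=O(1).\tag{2.4}$$

If $k\le k_*$, then $\sum_{j=s}^{m-1}\alpha_{j+k}\ge\Lambda-k\alpha_s\ge\Lambda-1$. Parts (b) and (d) give
$$d_{m,k}\le B\sqrt k+MBk\sqrt{\alpha_s}.$$
Take the last term as $\rho_k$. These $k$ contribute $O(1)$ to the sum in (2.3), because $k_*\alpha_s\le1$.

If $k>k_*$, put $t_k=\min\{m,s+\lfloor\eta k\rfloor\}$. Part (a) gives $X_{t_k}\le X_s+B\sqrt{\eta k}$. Hence (a) and (b) give
$$d_{m,k}\le(1+2\sqrt\eta)B\sqrt k+2X_s+MBk\sqrt{\alpha_{t_k}}.$$
Take the last two terms as $\rho_k$. Each index below $m$ equals $t_k$ for at most $1+1/\eta$ values of $k$. Thus
$$\sum_{k_*<k\le\ell}\alpha_{t_k}\le\ell\alpha_m+(1+1/\eta)(\Lambda+1)=O(1).$$
Together with (2.4), this proves (2.3).

By (2.2), (2.3), and Minkowski's inequality,
$$\Big(\sum_{\sqrt\ell<k\le\ell}\frac{\|\Delta_kh\|^2}{k^2}\Big)^{1/2}\le(1+2\sqrt\eta)B\sqrt{\tfrac12\log\ell}+O(1).$$
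Since $h_0=y_n$ and $\ell\le n$, Lemma 1.3 yields
$$\limsup_{n\to\infty}\frac{\|y_n\|}{\log n}\le\frac{(1+2\sqrt\eta)B}{2\pi}.$$
Apply (1.5), and let $\eta\downarrow0$ and $B\downarrow\delta\sqrt{\sigma/\nu}$. □

The next theorem shows that all three orders are optimal, and that the constant $1/(2\pi\nu)$ is optimal when $C=H$. We make no claim about the best constant when $C\ne H$.

**Theorem 2.2.** *Let the parameters be as in Theorem 2.1, and assume that*
$$\sum_{\sqrt n\le j<n}\alpha_j\to0.\tag{2.5}$$

(i) *There is a model problem with $\delta=1$ such that*
$$\limsup_{n\to\infty}\frac{\|x_n-Tx_n\|}{\log n}=\limsup_{n\to\infty}\frac{r\|Ax_n\|}{\log n}=\frac r{2\pi(2c-r)}.$$

(ii) *There is a model problem with $\delta=1$ such that*
$$\liminf_{n\to\infty}\frac{\|x_n\|}{\sqrt n}>0,\qquad\liminf_{n\to\infty}n^{1/4}\|x_{n+1}-x_n\|>0.$$

*The sequence $\alpha_n=[(n+16)\log(n+16)\log\log(n+16)]^{-1}$ satisfies both (1.2) and (2.5).*

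*Proof.* The last assertion follows by comparison with integrals. For large $n$, put $m=\lceil\sqrt n\rceil$ and $N=\lceil\sigma(n-m)\rceil$. Note that $J_m\le m$.

(i) Take $W=\lceil\sqrt n\log n\rceil$. By (1.10) and (2.5), $\mathbb P(|J_n-N|<W)\to1$. Also $\log(N/W)\sim\frac12\log n$. Apply Lemma 1.5 to these pairs $(N,W)$. Then (1.11) gives
$$\limsup_{n\to\infty}\frac{r\|Ax_n\|}{\log n}\ge\frac1{2\pi\nu}.$$
Here $x_n-Ux_n=rAx_n$ and $\delta\le1$. Theorem 2.1 therefore forces equality and $\delta=1$. Since $T$ is an isometry, Lemma 1.2 gives the same upper limit for $\|x_n-Tx_n\|/\log n$.

(ii) Let $H$ have orthonormal basis $e_0,e_1,\dots$, let $Te_j=e_{j+1}$, and let $e=e_0$. Then $Fix(T)=\{0\}$, so $\delta=1$. Moreover, $u_j=\lambda(e_1+\dots+e_j)$. By Lemma 1.6,
$$x_n=\lambda\sum_{j\ge1}\mathbb P(J_n\ge j)e_j,\qquad TUx_n-x_n=\lambda\sum_{j\ge0}\mathbb P(J_n=j)e_{j+1}.$$
With $W=12m$, (1.10) gives $\mathbb P(|J_n-N|<W)\ge1/2$ for large $n$. Hence
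$$\|x_n\|\ge\frac\lambda2\sqrt{N-W},\qquad\|TUx_n-x_n\|\ge\frac\lambda{2\sqrt{2W}},$$
where the second estimate uses the Cauchy–Schwarz inequality. Monotonicity and (2.5) give $n\alpha_n\to0$. So $\|w_n-x_n\|=\alpha_n\|x_n\|=o(n^{-1/2})$. The assertion follows from $x_{n+1}-x_n=\sigma(TUw_n-x_n)$. □

We next determine which viscosity parameters keep the residuals bounded.

**Theorem 2.3.** *Fix $\gamma\in(0,1)$, $\xi\in[0,1)$, and $0<r<2c$. Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with limit $0$. The following statements about (1.1) are equivalent.*

(i) *Condition (L) holds for some $K$.*

(ii) *There is a constant $K'$ such that $\limsup R_n\le K'\delta$ for every problem.*

(iii) *$R_n\to0$ for every problem with $\delta=0$.*

(iv) *$\{Ax_n\}$ is bounded for every problem in which $\delta=0$, $C=H$, $T$ is a linear isometry, $A$ is affine, $f\equiv0$, and $x_0=0$.*

*If (i) holds, one may take $K'=MK/\nu$, where $M$ depends only on $\gamma$ and $\xi$.*

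*Proof.* The implications (ii)⇒(iii)⇒(iv) are immediate.

(i)⇒(ii). Necessarily $K\ge1$. We use Lemma 1.2, and take $n>n_0$ so large that $\sqrt{\alpha_n}<\alpha_{n_0}$. Let $1\le k\le1/\alpha_n$ and $\tau=k\alpha_n$. Let $m$ be the first index in $[n_0,n]$ with $k\alpha_m\le\sqrt\tau$. It exists because $\tau\le1$. Since $\sqrt\tau/k\le\sqrt{\alpha_n}$, we have $m>n_0$, and therefore $\alpha_{m-1}>\alpha_n/\sqrt\tau$.

Put $a=1/\alpha_{m-1}$. Using (L) twice, we obtain
$$\sum_{j=m-1}^{n-1}\alpha_j\ge\frac1K\sum_{i=0}^{n-m}\frac1{a+i}\ge\frac1K\log\frac{a+n-m+1}a\ge\frac1K\log\frac{\alpha_{m-1}}{K\alpha_n}\ge\frac1{2K}\log\frac1\tau-1.$$
The sum $\sum_{j=m}^{n-1}\alpha_{j+k}$ is smaller than the left side by at most $\alpha_{m-1}+k\alpha_m\le2$. With $\theta=\kappa/(4K)$, parts (b), (c), and (d) give
$$E_{n,k}\le MB\sqrt k\big(\tau^{\kappa/(2K)}+\tau^{1/4}+\tau^{1/2}\big)\le MB\sqrt k\,(k\alpha_n)^\theta.$$

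Let $\bar y_k=k^{-1}\sum_{j=0}^{k-1}y_{n+j}$. By the Cauchy–Schwarz inequality,
$$\|\bar y_{2k}-\bar y_k\|\le\frac{E_{n,k}}{2\sqrt k}\le MB(k\alpha_n)^\theta.$$
Let $\ell$ be the power of $2$ with $1/\alpha_n<\ell\le2/\alpha_n$. Part (a) gives $\|\bar y_\ell\|^2\le X_n^2/\ell+B^2\le MB^2$. Summing over $k=1,2,4,\dots,\ell/2$, we find
$$\|y_n\|=\|\bar y_1\|\le MB+\frac{MB}{1-2^{-\theta}}\le MKB.$$
Now apply (1.5) and let $B\downarrow\delta\sqrt{\sigma/\nu}$.

(iv)⇒(i). Suppose that (L) fails. Then there are indices $l_i\le m_i$ such that
$$\varepsilon_i=\alpha_{m_i}(1/\alpha_{l_i}+m_i-l_i)\to0.$$
In particular, $\alpha_{m_i}\le\varepsilon_i\to0$. From $\mathbb EJ_{n+1}=(1-\sigma\alpha_n)\mathbb EJ_n+\sigma$ and monotonicity, induction gives $\mathbb EJ_n\le1/\alpha_n$. Since $J_{n+1}\le J_n+1$, it follows that $\mathbb EJ_{m_i}\le\varepsilon_i/\alpha_{m_i}$. Put
$$n_i=m_i+\Big\lfloor\frac1{2\alpha_{m_i}}\Big\rfloor,\qquad N_i=\lceil\sigma(n_i-m_i)\rceil,\qquad W_i=\Big\lceil\frac{4\varepsilon_i}{\alpha_{m_i}}+\frac8{\sqrt{\alpha_{m_i}}}\Big\rceil.$$
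Then $W_i\to\infty$ and $N_i/W_i\to\infty$. By (1.10), $\mathbb P(|J_{n_i}-N_i|<W_i)\ge1/4$ for large $i$. Lemma 1.5 and (1.11) now give a model problem $(H,T,e)$ with $\sup_n\|Ax_n\|=\infty$.

It remains to make the gap zero. On $H\oplus\mathbb R$, consider the model problem with isometry $T\oplus Id$ and unit vector $((\cos\eta)e,\sin\eta)$. For $0<\eta<\pi/2$, it has the common solution $(0,1/\sin\eta)$. For fixed $n$, the number $\|Ax_n\|$ is continuous in $\eta$, and $\eta=0$ gives its original value. Thus, for each $i\ge1$, there is a model problem $(H_i,T_i,e_i)$ with a common solution $p_i$ and with $\sup_n\|A_ix_n^{(i)}\|\ge4^i$.

On the Hilbert sum $\bigoplus_iH_i$, take the isometry $\bigoplus_iT_i$, the mapping $f\equiv0$, the point $x_0=0$, and
$$Ax=c^{-1}\big((\langle x^i,e_i\rangle-2^{-i})e_i\big)_{i\ge1},\qquad x=(x^i)_{i\ge1}.$$
This operator is affine and $c$-cocoercive. The $i$th component of $x_n$ is $2^{-i}x_n^{(i)}$, so $\sup_n\|Ax_n\|=\infty$. On the other hand, for every $k$,
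$$(2^{-1}p_1,\dots,2^{-k}p_k,0,0,\dots)$$
is a fixed point of the isometry, and
$$(2^{-1}p_1,\dots,2^{-k}p_k,2^{-k-1}e_{k+1},2^{-k-2}e_{k+2},\dots)$$
is a zero of $A$. Their distance is at most $2^{-k}$. Hence $\delta=0$, and (iv) fails. □

**Remark 2.1.** Each problem $(H_i,T_i,e_i)$ has a common solution. Its starting point is fixed by $T_i$ and $f$ and lies at distance $1$ from $Sol(A_i,H_i)$. So, if $\sum\alpha_n=\infty$ and (L) fails, the convergence theorem of [15] applies to every one of these problems, but their residuals become arbitrarily large before they tend to zero.

The error term allowed in [15] cannot be added to Theorem 2.3 under summability alone.

**Corollary 2.1.** *Let $\gamma\in(0,1)$ and $r\in(0,2c)$, and let $\{\alpha_n\}\subset(0,1)$ tend to $0$. There are a summable sequence $\{\beta_n\}\subset(0,1)$ and a problem of the kind described in Theorem 2.3(iv) such that the iteration*
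$$x_{n+1}=\gamma x_n+(1-\gamma)\big((1-\beta_n)TUw_n+\beta_nErr_n\big),$$
*with $w_n$ as in (1.1) and $Err_n=0$, satisfies $\sup_n\|Ax_n\|=\infty$.*

*Proof.* Choose integers $\ell_i$ with $\log\ell_i\ge4^i$ for $i\ge1$. Choose disjoint intervals $[m_i-1,m_i+\ell_i]$ so far out that
$$\sum_{j=m_i}^{m_i+\ell_i-1}(\alpha_j+2^{-j-1})\le\frac12.$$
Put $\beta_{m_i-1}=2^{-i}$, and $\beta_j=2^{-j-1}$ for all other $j$.

Give the walk $J_n$ a fourth move, a jump to $0$ with probability $\sigma\beta_n$. Multiply the probabilities of its second and third moves by $1-\beta_n$. Then $x_n=\mathbb Eu_{J_n}$ and (1.11) remain valid.

Put $N_i=\lceil\sigma\ell_i\rceil$ and $W_i=\lceil8\sqrt{\ell_i}\rceil$. Condition on a jump to $0$ at step $m_i-1$, and repeat the proof of (1.10) with $\alpha_j+\beta_j$ in place of $\alpha_j$. This gives
$$\mathbb P(|J_{m_i+\ell_i}-N_i|<W_i)\ge\sigma2^{-i-2}.$$
Since $2^{-i}\log(N_i/W_i)\to\infty$, Lemma 1.5 and (1.11) give a model problem with $\{Ax_n\}$ unbounded. The last part of the preceding proof applies unchanged and makes the gap zero. □

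The argument for Lemma 1.2(e) and the example in Theorem 2.2(ii) also determine the optimal exponent in the setting of [18], when the factors have exact fixed points.

**Corollary 2.2.** *For $1\le i\le s$, let $V_i:C\to C$ be averaged with modulus $\nu_i$ and have a fixed point $q_i$. Let $x_0\in C$ and $x_{n+1}=V_s\cdots V_1x_n$. Put*
$$\mu=\Big(\sum_i\frac1{\nu_i}\Big)^{-1},\qquad B=\Big(\sum_i\frac{\|x_0-q_i\|^2}{\nu_i}\Big)^{1/2}.$$
*Then*
$$\|x_n-x_{n-1}\|\le2B(\mu n)^{-1/4},\quad\forall n\ge1.$$
*The exponent $1/4$ cannot be increased, even for two affine firmly nonexpansive mappings.*

*Proof.* Apply (1.4) to each factor with $p=x_0$. This gives $\|x_k-x_0\|^2\le B^2k$. The composition has modulus $\mu$. Hence, with $v_j=x_{j+1}-x_j$, the norms $\|v_j\|$ are nonincreasing and
$$\|x_{j+k}-x_j\|\le B\sqrt k,\qquad\mu\sum_{j\ge0}\|v_{j+k}-v_j\|^2\le B^2k.$$
Identity (1.8) and Minkowski's inequality over $0\le j<n$ yield
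$$\sqrt n\,\|v_{n-1}\|\le B\sqrt{n/k}+B\sqrt{(k-1)/\mu}.$$
The choice $k=\lceil\sqrt{\mu n}\rceil$ proves the estimate.

For optimality, let $T$ be the shift from Theorem 2.2(ii). Let $V_1=(Id+T)/2$, let $V_2$ be the projection onto $\{x:\langle x,e_0\rangle=1\}$, and let $x_0=e_0$. By induction,
$$x_{n+1}-x_n=2^{-n-1}\sum_{j=0}^n\binom nje_{j+1}.$$
Therefore $\|x_{n+1}-x_n\|^2=4^{-n-1}\binom{2n}n\sim1/(4\sqrt{\pi n})$. □

For compositions of projections, Corollary 2.2 lowers the order $\varepsilon^{-8}$ of [11] to $\varepsilon^{-4}$. Our example does not decide whether this order is optimal when every factor is a projection.
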